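\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\calA}{{\mathcal A}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\expect}[1]{{\mathbb E}\{#1\}}
\newcommand{\pr}[1]{{\mathbb P}\{#1\}}
\newcommand{\ind}{{\rm I}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Delay Performance in Random-Access Networks\\ with Added Interferers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a random-access network with fixed activation rates, slow transitions between activity states can make the mean delay grow as a high power of $1/(1-\rho)$ when the load $\rho$ approaches one. We ask how much of this delay persists when the network is made part of a larger one, whose further nodes can only interfere. We assume exponential timers and dummy transmissions, let all the original nodes approach critical load, and choose the added nodes and all rates so as to minimize the delay at the original nodes.

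For a complete partite interference graph whose largest component has size $M\geq2$, the optimal delay exponent with $k$ added nodes is exactly $1+\lceil (M-1)/(k+1)\rceil$. For an arbitrary graph and an unlimited number of added nodes it is exactly $1/(1-2^{-d})$, where $d\in\{1,2,\dots,\infty\}$ is a combinatorial depth of the traffic profile. The possible exponents are then $2,\frac43,\frac87,\frac{16}{15},\dots$ and $1$, and each of them occurs.
\end{abstract}

\section{Introduction}

Carrier-Sense Multiple-Access (CSMA) lets the nodes of a wireless network share a channel without coordination. A node waits for a random time, counted only while its neighbors are silent, and then transmits. In the model of Boorstyn {\em et al.}~\cite{BKMS87}, the set of transmitting nodes is a reversible Markov process on the independent sets of an interference graph. Jiang \& Walrand~\cite{JW10} showed that suitable activation rates let this process support any traffic in the interior of the capacity region.

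The resulting delays can be very long. Bouman {\em et al.}~\cite{BBL13} gave two kinds of lower bounds for networks with fixed rates. The first says that a clique with load $\rho$ holds at least of the order of $1/(1-\rho)$ packets. The second comes from bottlenecks in the state space. For a complete partite graph whose largest component has $M$ nodes, it gives a mean delay of order at least $(1-\rho)^{-(M-1)}$ for any activation rates. Zocca {\em et al.}~\cite{ZBLN13} obtained a lower bound with exponent $L$ for the even $L\times L$ torus with equal rates, and transition and mixing times in partite graphs are studied in~\cite{ZBL12}. In the other direction, Jiang {\em et al.}~\cite{JLNSW10} deduced small delays from fast mixing at low load. Remedies for high load, such as those of Lotfinezhad \& Marbach~\cite{LM10} and Kwak {\em et al.}~\cite{KLE13}, modify the protocol.

The clique bound holds whatever the rest of the network looks like. The bottleneck bounds, in contrast, assume that the graph in question is the entire network. In this paper we ask what remains of them when the graph is only an induced subgraph. One might expect them to persist, since the other nodes remove no interference constraint and carry none of the original packets. To our knowledge the question has not been considered before.

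We answer it for fixed-rate strategies, in the regime where every original node becomes critically loaded as $\rho\uparrow1$. For a complete partite graph with $M\geq2$, the smallest mean delay achievable with $k$ added nodes is of the order
\[
(1-\rho)^{-1-\lceil (M-1)/(k+1)\rceil}.
\]
A single well-placed interferer thus roughly halves the exponent, with no change to the protocol. For an arbitrary graph on $N$ nodes, $3N$ added nodes bring the exponent down to at most two. Our main result identifies the delay that no number of added nodes can remove. It is of the order
\[
(1-\rho)^{-1/(1-2^{-d})},
\]
where $d$ counts the rounds of a simple elimination procedure on the independent sets. Complete partite graphs and even tori have $d=1$ under the loads considered in~\cite{BBL13,ZBLN13}, but we show that every value of $d$ occurs. All these statements concern a fixed graph, and the added nodes may be given arbitrary neighborhoods.

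The effect resembles Braess's paradox, although the wireless versions of that paradox in~\cite{DP13,HS10} arise from selfish behavior, which plays no role here. Several of our ingredients come from elsewhere. Bypassing a bottleneck by enlarging the state space is the idea behind simulated tempering~\cite{MP92}. Our upper bounds use the dual norm of Kipnis \& Varadhan~\cite{KV86} and the path method for Poincar\'e inequalities~\cite{DS91}. The elimination procedure combines token sliding~\cite{HD05} with facial reduction~\cite{BW81}, and the number $2^{-d}$ arises from repeated square roots, as it does in Sturm's error bound for linear matrix inequalities~\cite{Sturm00}.

Section~\ref{mode} describes the model. Section~\ref{prel} contains an energy estimate for the queue length distribution, from which Section~\ref{generic} derives generic delay bounds. We apply these to complete partite graphs in Section~\ref{partite} and to general graphs in Section~\ref{general}. Section~\ref{depth} constructs graphs of every depth, and Section~\ref{concl} lists some open questions.

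\section{Model description}
\label{mode}

\paragraph{Network and traffic profile.}
Let $G=(V,E)$ be an interference graph with $V=\{1,\dots,N\}$. Its {\em states\/} are its independent sets, which we identify with their incidence vectors, and $\Omega$ is the set of states. Node $i$ receives packets according to a Poisson process of rate $\lambda_i=\rho x_i$, and its transmission times are exponential with unit mean. The load $\rho<1$ varies, while the {\em profile\/} $x$ is fixed and satisfies the following assumption throughout.

\begin{assumption}
\label{critical}
The vector $x$ has positive entries and belongs to $\conv(\Omega)$. There is a vector $w$ with positive entries such that $w\cdot u\leq w\cdot x=1$ for all $u\in\Omega$.
\end{assumption}

By linear programming duality, the last condition says that no coordinate of $x$ can be raised without leaving $\conv(\Omega)$. So every node becomes critically loaded as $\rho\uparrow1$.

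\paragraph{Enlargements.}
An {\em enlargement\/} of $G$ is a finite graph $G'=(V',E')$ that has $G$ as an induced subgraph. We call the nodes of $V$ {\em original\/} and the others {\em auxiliary}, and write $\Omega'$ for the set of states of $G'$.

\paragraph{Random-access mechanism.}
All nodes of $G'$ use the fixed-rate mechanism of~\cite{BBL13}. An inactive node $v$ without active neighbors activates at rate $\nu_v>0$, and an active node de-activates at rate $g_v>0$. An original node $i$ de-activates only at the end of a transmission, and does so with probability $g_i\leq1$. For auxiliary nodes $g_v$ is arbitrary. An active node with an empty buffer transmits a dummy packet, which is replaced as soon as a real packet arrives. The activity process therefore does not depend on the queues, and it is immaterial to the original nodes whether the auxiliary nodes have traffic of their own.

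\paragraph{Stationary behavior.}
The activity process is reversible, with stationary distribution
\[
\pi(u)=Z^{-1}\prod_{v\in V'}\sigma_v^{u_v},\qquad u\in\Omega',\qquad \sigma_v=\nu_v/g_v.
\]
Let $U$ be the stationary activity state, $\bar U$ its restriction to $V$, and $L_i$ the number of packets at node $i$. Put $\theta_i=\expect{U_i}$ and $\delta_i=\theta_i-\lambda_i$. The pair $(U,L_i)$ evolves as a quasi-birth-and-death process with finitely many phases. It is positive recurrent if and only if $\delta_i>0$, and $L_i$ then has a geometric tail~\cite{Neuts81}. We call the system {\em stable\/} if this holds for all $i\in V$. With $\eps=1-\rho$, Assumption~\ref{critical} gives $\sum_i w_i\delta_i\leq\eps$, so a stable system satisfies
\begin{equation}
\label{slack}
0<\delta_i\leq\eps/w_i,\qquad i\in V.
\end{equation}

\paragraph{Optimal delay.}
Let $D=\sum_{i\in V}\expect{L_i}$, with $D=\infty$ for an unstable system. By Little's law, $D$ has the same order as the mean delay at the original nodes. Define $D_k(\rho)$ as the infimum of $D$ over all enlargements with at most $k$ auxiliary nodes and all rates $\nu_v,g_v$. Define $D_\infty(\rho)$ in the same way, with no limit on the number of auxiliary nodes. Both the enlargement and the rates may depend on $\rho$.

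We always take $\rho\geq\frac12$ sufficiently close to one. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $G$, $x$ and, where it occurs, $k$. They may change from line to line. We write $f\asymp g$ for $cg\leq f\leq Cg$.

\section{Preliminary results}
\label{prel}

In this section and the next we consider a stable system on an arbitrary enlargement. For a function $\varphi$ on $\Omega'$ we abbreviate $\expect{\varphi(U)}$ to $\expect{\varphi}$. Let $\nabla_v\varphi(u)=\varphi(u)-\varphi(u-e_v)$ if $u_v=1$, and $\nabla_v\varphi(u)=0$ otherwise. The Dirichlet form of the activity process, whose generator we denote by ${\mathcal L}$, is
\[
\calE(f,\varphi)=-\expect{f\,{\mathcal L}\varphi}=\sum_{v\in V'}g_v\expect{\nabla_vf\,\nabla_v\varphi},
\qquad \calE(\varphi)=\calE(\varphi,\varphi).
\]
A transition between $u$ and $u-e_v$, in either direction, is said to have {\em upper state\/} $u$. We will often use the inequalities
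\begin{equation}
\label{edge}
|\nabla_v\varphi(u)|^2\leq\frac{\calE(\varphi)}{g_v\pi(u)},
\qquad\qquad
g_i\expect{|\nabla_i\varphi|}\leq\sqrt{\calE(\varphi)}\quad(i\in V).
\end{equation}
The second one follows from the Cauchy--Schwarz inequality and $g_i\leq1$.

Fix an original node $i$, and define
\[
p_n(u)=\pr{L_i=n\mid U=u},\qquad F_n(u)=\pr{L_i\leq n\mid U=u},\qquad b_i(u)=u_ip_0(u).
\]

\begin{lemma}
\label{identity}
For every $n\geq0$ and every function $\varphi$ on $\Omega'$,
\begin{equation}
\label{basic}
\calE(F_n,\varphi)=\expect{U_ip_{n+1}(\varphi-g_i\nabla_i\varphi)}-\lambda_i\expect{p_n\varphi}.
\end{equation}
Moreover, $\expect{b_i}=\delta_i$ and $\expect{U_iL_i}=\lambda_i(\expect{L_i}+1)$.
\end{lemma}

\textbf{Proof}
The generator of $(U,L_i)$ maps the function $\varphi(u)\ind_{\{l\leq n\}}$ to
\[
\ind_{\{l\leq n\}}{\mathcal L}\varphi(u)-\lambda_i\ind_{\{l=n\}}\varphi(u)
+u_i\ind_{\{l=n+1\}}\big(\varphi(u)-g_i\nabla_i\varphi(u)\big).
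\]
This has stationary mean zero, which is~\eqref{basic}. For $\varphi\equiv1$ we get $\pr{U_i=1,L_i=n+1}=\lambda_i\pr{L_i=n}$. Summing over $n$, with weights $1$ and $n+1$ respectively, gives the other two statements.
\qed

\medskip
The next lemma shows that when the spare capacity $\delta_i$ is small, the conditional distribution of the queue length hardly changes across frequent transitions.

\begin{lemma}
\label{energy}
$\displaystyle\sum_{n\geq0}\big(\calE(F_n)+\lambda_i\expect{p_n^2}\big)\leq\delta_i$.
\end{lemma}

\textbf{Proof}
Take $\varphi=2F_n$ in~\eqref{basic}. With $F_{-1}=0$ we have
\begin{gather*}
2p_{n+1}F_n=F_{n+1}^2-F_n^2-p_{n+1}^2,\qquad 2p_nF_n=F_n^2-F_{n-1}^2+p_n^2,\\
-2g_ip_{n+1}\nabla_iF_n\leq p_{n+1}^2+g_i(\nabla_iF_n)^2.
\end{gather*}
Since $g_i\expect{(\nabla_iF_n)^2}\leq\calE(F_n)$, it follows that
\[
\calE(F_n)+\lambda_i\expect{p_n^2}\leq\expect{U_i(F_{n+1}^2-F_n^2)}-\lambda_i\expect{F_n^2-F_{n-1}^2}.
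\]
The right-hand sides sum to $\theta_i-\expect{U_iF_0^2}-\lambda_i\leq\delta_i$.
\qed

\section{Generic delay bounds}
\label{generic}

Short queues are possible only if every set of states that is rarely left offers each node about the right amount of service. To make this precise, define for $S\subseteq\Omega'$ and $\chi:\Omega'\to[0,1]$
\[
Q_\chi(S)=\sum_{v\in V'}g_v\expect{\chi\,|\nabla_v\ind_S|}.
\]
For $\chi\equiv1$ this is the stationary rate $Q(S)$ of transitions out of $S$, and in general $Q_\chi(S)\leq Q(S)$. The weight $\chi$ will discount the states in which the queues are atypically long.

\begin{proposition}
\label{balance}
Let $T=\eps D$. Then $T\geq c$, and there is a function $\chi:\Omega'\to[0,1]$ with $\expect{\chi}\geq\frac12$ such that, for all $S\subseteq\Omega'$ and $i\in V$,
\begin{equation}
\label{baleq}
\big|\expect{\chi\,\ind_S\,(U_i-x_i)}\big|\leq C\Big(\sqrt{T\,Q_\chi(S)}+\eps\Big).
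\end{equation}
The constants do not depend on the enlargement or on the rates.
\end{proposition}

\textbf{Proof}
Since $w_i\leq1$ for all $i$, Lemma~\ref{identity} gives $D\geq\sum_i\lambda_i\geq\rho$. So $s=1/(4D)\leq\frac12$. Define
\[
m_i(u)=\expect{(1-s)^{L_i}\mid U=u}=\sum_{n\geq0}(1-s)^np_n(u)=s\sum_{n\geq0}(1-s)^nF_n(u).
\]
Then $\expect{m_i}\geq1-s\expect{L_i}\geq\frac34$. On the other hand, the Cauchy--Schwarz inequality and Lemma~\ref{energy} give $\expect{m_i}^2\leq\delta_i/(\lambda_is)$. Hence $s\leq C\eps$ by~\eqref{slack}, which means that $T\geq c$. Convexity of $\calE$ and Lemma~\ref{energy} also give
\begin{equation}
\label{smooth}
\calE(m_i)\leq s\delta_i\leq C\eps^2/T.
\end{equation}

Let $r=\sum_{n\geq0}(1-s)^np_{n+1}$, so that $0\leq r\leq1$ and $m_i-r=p_0-sr$. Multiplying~\eqref{basic} by $(1-s)^n$ and summing, we find
\[
\expect{(U_i-\lambda_i)m_i\varphi}=s^{-1}\calE(m_i,\varphi)+g_i\expect{r\nabla_i\varphi}+\expect{(b_i-sU_ir)\varphi}.
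\]
If $0\leq\varphi\leq1$, the right-hand side is at most $(\sqrt{\delta_i/s}+1)\sqrt{\calE(\varphi)}+\delta_i+s$ in absolute value. As $\delta_i/s\leq CT$ and $|\lambda_i-x_i|\leq\eps$, we obtain
\begin{equation}
\label{test}
\big|\expect{(U_i-x_i)m_i\varphi}\big|\leq C\big(\sqrt{T\calE(\varphi)}+\eps\big).
\end{equation}

Now put $\chi=\prod_{j\in V}m_j^2$ and $\chi_i=m_i\prod_{j\neq i}m_j^2$. Then $m_i\chi_i=\chi$ and $\chi_i^2\leq\chi$. Since $\chi\geq1-2\sum_j(1-m_j)$, we have $\expect{\chi}\geq1-2sD=\frac12$. The function $\varphi=\chi_i\ind_S$ satisfies
\[
|\nabla_v\varphi|\leq\chi_i|\nabla_v\ind_S|+|\nabla_v\chi_i|\leq\chi_i|\nabla_v\ind_S|+2\sum_{j\in V}|\nabla_vm_j|.
\]
Thus $\calE(\varphi)\leq2Q_\chi(S)+C\eps^2/T$ by~\eqref{smooth}, and~\eqref{test} yields~\eqref{baleq}.
\qed

\medskip
When the left-hand side of~\eqref{baleq} is of order one, we get $D\geq c/(\eps Q(S))$. This exceeds the bottleneck bound in~\cite[Proposition~5.1]{BBL13} by a factor of order $1/\eps$.

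For the upper bounds we use the seminorm
\[
\|f\|_*=\sup\{\Cov(f,\varphi):\calE(\varphi)\leq1\}.
\]

\begin{proposition}
\label{upper}
For every $i\in V$,
\[
\delta_i\expect{L_i}\leq\lambda_i+\|U_i\|_*\big(1+\|U_i\|_*+\|b_i\|_*\big).
\]
\end{proposition}

\textbf{Proof}
Let $h(u)=\expect{L_i\mid U=u}=\sum_{n\geq0}(1-F_n(u))$. Sum~\eqref{basic} over $n$ with $\varphi=-h$. Since $\expect{U_i-b_i}=\lambda_i$, this gives
\[
\calE(h)=\Cov(U_i-b_i,-h)+g_i\expect{(U_i-b_i)\nabla_ih}\leq\big(\|U_i\|_*+\|b_i\|_*+1\big)\sqrt{\calE(h)}.
\]
The last statement of Lemma~\ref{identity} reads $\delta_i\expect{L_i}=\lambda_i-\Cov(U_i,h)$, which is at most $\lambda_i+\|U_i\|_*\sqrt{\calE(h)}$.
\qed

\medskip
This bound leads to a combinatorial criterion for a good enlargement.

\begin{lemma}
\label{paths}
Fix an enlargement, a number $\Gamma\geq0$ and positive integer weights $\omega_v$, $v\in V'$, and let $\omega(u)=\sum_v\omega_vu_v$. Suppose that the following two conditions hold.

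{\rm (i)} Each of the states $y^{(1)},\dots,y^{(K)}$ of maximum weight has a node that belongs to none of the others, and $x$ is a convex combination of their restrictions to $V$, with positive coefficients $\beta_1,\dots,\beta_K$.

{\rm (ii)} There is a state $o$ that can be reached from every state $u$ by transitions whose upper states have weight at least $\omega(u)-\Gamma$.

Then there are rates, with $g_v\equiv1$, for which $D\leq C\eps^{-1-\Gamma}$. Here $C$ may depend on the enlargement, the weights and the $\beta_l$.
\end{lemma}

\textbf{Proof}
Let $\nu_v=R^{\omega_v}$ with $R\geq1$, and for each $l$ multiply the rate of one node that belongs only to $y^{(l)}$ by $\beta_l$. Then $\pi(y^{(l)})\geq(1-C/R)\beta_l$. Taking $R$ to be a large multiple of $1/\eps$, we get $\delta_i\geq\eps x_i/2$. By~(ii) and~\eqref{edge},
\[
\Var(\varphi)\leq\sum_{u\in\Omega'}\pi(u)\big(\varphi(u)-\varphi(o)\big)^2\leq CR^\Gamma\calE(\varphi).
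\]
Hence $\|f\|_*\leq CR^{\Gamma/2}$ whenever $0\leq f\leq1$, and Proposition~\ref{upper} completes the proof.
\qed

\section{Complete partite graphs}
\label{partite}

In this section $V$ is divided into components $V_1,\dots,V_K$, $K\geq2$, and two nodes interfere exactly when they lie in different components. The largest component is $V_1$, with $|V_1|=M\geq2$. The profile is $x_i=\hat x_l>0$ for $i\in V_l$, with $\sum_l\hat x_l=1$, so that Assumption~\ref{critical} holds with $w_i=1/|V_l|$. We fix an integer $k\geq0$ and put
\[
\Gamma=\Big\lceil\frac{M-1}{k+1}\Big\rceil.
\]
A state of an enlargement is {\em full\/} if all nodes of $V_1$ are active, {\em empty\/} if none of them is, and {\em partial\/} otherwise. A {\em contact node\/} is an auxiliary node with a neighbor in $V_1$. We first show that some bottleneck always remains.

\begin{lemma}
\label{cut}
Consider a stable system on an enlargement with at most $k$ contact nodes. The partial states have total probability at most $M\eps$. There is a set $S$ with $Q(S)\leq C\eps^\Gamma$ that contains all full states and no empty state.
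\end{lemma}

\textbf{Proof}
For $i\in V_1$, take a clique consisting of $i$ and one node from every other component. By stability, this clique is idle with probability at most $\eps$. It is idle in every partial state in which $i$ is inactive, which gives the first statement. It is also idle whenever $i$ can activate, so that $\lambda_i<\theta_i\leq\sigma_i\eps$, as in~\cite[Lemma~3.1]{BBL13}. Thus $\sigma_i\geq c/\eps$.

A {\em vacancy\/} of a state is an inactive node of $V_1$ without active neighbors. Call the de-activation of a node of $V_1$ {\em rare\/} if its upper state $u$ has at least $\Gamma$ vacancies, or has at least $\Gamma-1$ vacancies and an active contact node. In both cases, activating $\Gamma-1$ vacancies turns $u$ into a partial state $u'$, and $\pi(u)\leq C\eps^{\Gamma-1}\pi(u')$. Each $u'$ arises from at most $2^M$ states $u$. Since $g_i\leq1$, rare de-activations occur at a total rate of at most $C\eps^\Gamma$.

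Let $S$ be the set of states that can be reached from a full state without a rare de-activation. Then $Q(S)\leq C\eps^\Gamma$. Suppose that $S$ contains an empty state, and consider a path to it from a full state without rare de-activations. When a node of $V_1$ de-activates, the other components are silent. So at such a step an inactive node of $V_1$ is a vacancy unless it is adjacent to an active contact node.

Let step $t_0$ be the last de-activation in $V_1$ that occurs while no contact node is active. It exists, because the first de-activation in $V_1$ is of this kind. As it is not rare, at most $\Gamma$ nodes of $V_1$ are inactive just after it. Let $a_1,\dots,a_r$ be the contact nodes that activate after $t_0$, for the first time at steps $t_1<\dots<t_r$, and let $t_{r+1}$ be the last step of the path. For $j\leq r$, let $B_j$ consist of the nodes of $V_1$ that are adjacent to $a_j$ but not to $a_1,\dots,a_{j-1}$. Let $B_{r+1}$ be the rest of $V_1$.

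The nodes of $B_j$ are inactive just after step $t_j$. So they are inactive just after the last de-activation in $V_1$ up to $t_j$, say step $t_j'\geq t_0$. The sets $B_j$ with $t_j'=t_0$ therefore contain at most $\Gamma$ nodes together. If $t_j'>t_0$, then some contact node is active at step $t_j'$, and only $a_1,\dots,a_{j-1}$ can be. Every node of $B_j$ other than the one that de-activates is then a vacancy. The step is not rare, so $|B_j|\leq\Gamma-1$. Altogether $M\leq\Gamma+k(\Gamma-1)$, which contradicts $(k+1)(\Gamma-1)<M-1$.
\qed

\medskip
In the construction below, each auxiliary node holds off one block of a component while the next block falls silent.

\begin{lemma}
\label{blocks}
There is a weighted enlargement with $k$ auxiliary nodes that satisfies the conditions of Lemma~\ref{paths} for the above $\Gamma$.
\end{lemma}

\textbf{Proof}
Take mutually non-adjacent auxiliary nodes $a_1,\dots,a_k$ of weight $\Gamma$. Treat each component $V_l$ as follows. Let $t=\min\{k,|V_l|-1\}$, so that $t+1\leq|V_l|\leq(t+1)\Gamma+1$. Split $V_l$ into non-empty blocks $B_1,\dots,B_{t+1}$ with $|B_1|\leq\Gamma+1$ and $|B_j|\leq\Gamma$ for $j\geq2$. Give the nodes positive integer weights such that $B_1$ has weight $\Gamma+1$ and every other block has weight $\Gamma$. For $j\leq t$, join $a_j$ to all nodes of $B_1\cup B_j$.

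The state $y^{(l)}=V_l\cup\{a_j:j>t\}$ has weight $(k+1)\Gamma+1$. Let $u$ be a state whose original nodes lie in $V_l$, and let $n$ be the number of active nodes among $a_1,\dots,a_t$. If $n=0$, then $u\subseteq y^{(l)}$. If $n\geq1$, these nodes have weight $n\Gamma$ and exclude blocks of weight at least $n\Gamma+1$. So $y^{(1)},\dots,y^{(K)}$ are the only states of maximum weight, and condition~(i) holds with $\beta_l=\hat x_l$.

We go from $u$ to $o=\{a_1,\dots,a_k\}$ as follows. First activate the inactive $a_j$ with $j>t$. Then, in rounds $j=1,\dots,t+1$, de-activate the active nodes of $B_j$ one by one, and activate $a_j$ if $j\leq t$ and it is inactive. Among the rounds $j\leq t$, the first lowers the weight by at most one and the others do not lower it. The upper state of a de-activation in round $j$ still contains a node of $B_j$. Its weight is therefore at least $\omega(u)-\Gamma$ if $j=1$, and at least $\omega(u)-1-(\Gamma-1)$ if $j\geq2$. The upper state of an activation has weight at least $\omega(u)-1$. This proves~(ii).
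\qed

\begin{theorem}
\label{complete}
For a complete partite graph with $K\geq2$, $M\geq2$ and the above profile, and for every $k\geq0$,
\[
D_k(\rho)\asymp\Big(\frac1{1-\rho}\Big)^{1+\lceil(M-1)/(k+1)\rceil}\qquad\mbox{as }\rho\uparrow1.
\]
The lower bound holds for enlargements of any size in which at most $k$ auxiliary nodes have a neighbor in $V_1$.
\end{theorem}

\textbf{Proof}
The upper bound follows from Lemmas~\ref{paths} and~\ref{blocks}. For the lower bound, take $S$ from Lemma~\ref{cut} and nodes $i\in V_1$ and $j\in V_2$. On $S$ we have $U_j=0$. Outside $S$ we have $U_i=0$, except in partial states. Apply Proposition~\ref{balance} to $S$ and node $j$, and to the complement of $S$ and node $i$. This gives
\[
\tfrac12\leq\expect{\chi\ind_S}+\expect{\chi(1-\ind_S)}\leq C\big(\sqrt{T\eps^\Gamma}+\eps\big).
\]
Hence $\eps D=T\geq c\eps^{-\Gamma}$ for small $\eps$.
\qed

\medskip
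For the complete bipartite graph with $M=5$ that is simulated in~\cite{BBL13}, the exponents with zero, one, two and three auxiliary nodes are $5$, $3$, $3$ and $2$. The improvement does not rely on the auxiliary nodes being free of traffic.

\begin{example}
Let $K=2$, $|V_1|=|V_2|=M\geq3$ and $x_i\equiv\frac12$. Use the construction of Lemma~\ref{blocks} with $\Gamma=1$, but give each component its own $M-2$ auxiliary nodes. The resulting graph is bipartite. The same proof shows that its two sides are the states of maximum weight and that condition~(ii) holds. We may therefore apply Lemma~\ref{paths} with all nodes regarded as original, each with arrival rate $\rho/2$. Adding these nodes {\em and their traffic\/} lowers the optimal mean number of packets in the entire network from order $(1-\rho)^{-M}$ to order $(1-\rho)^{-2}$.
\end{example}

\section{General interference graphs}
\label{general}

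We now let $G$ be arbitrary. A linear number of auxiliary nodes always suffices for exponent two.

\begin{proposition}
\label{linear}
Under Assumption~\ref{critical}, $D_{3N}(\rho)\leq C(1-\rho)^{-2}$.
\end{proposition}

\textbf{Proof}
Since $x$ lies on a proper face of $\conv(\Omega)$, Carath\'eodory's theorem expresses it as a convex combination of $K\leq N$ states $u^{(1)},\dots,u^{(K)}$ with positive coefficients. Give every node $i$ a new neighbor $i'$. Add a clique $s_1,\dots,s_K$, and join $s_l$ to $i'$ if $i\in u^{(l)}$ and to $i$ otherwise. For $j=2,\dots,N$, add a node $a_j$ adjacent to $1$, $1'$, $j$ and $j'$. Let all weights be one.

The nodes are covered by the $N+1$ cliques $\{s_1,\dots,s_K\}$, $\{1,1'\}$ and $\{j,j',a_j\}$, $j\geq2$. A state that meets all of them contains no $a_j$. There is exactly one such state for each $s_l$, and its restriction to $V$ is $u^{(l)}$. This gives condition~(i) of Lemma~\ref{paths}. From any state we reach $\{a_2,\dots,a_N\}$ by first clearing $\{1,1'\}$, then clearing $\{j,j'\}$ and activating $a_j$ for each $j$ in turn, and finally clearing $\{s_1,\dots,s_K\}$. So condition~(ii) holds with $\Gamma=1$.
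\qed

\medskip
By Theorem~\ref{complete}, a star on $N$ nodes needs $N-3$ auxiliary nodes to reach exponent two. The number $3N$ is thus optimal up to a constant factor.

To decide when the exponent can be pushed below two, we need some further notions. Two states $u,u'\in\Omega$ differ by a {\em move\/} if $u'=u\pm e_i$ for some node $i$, or $u'=u-e_i+e_j$ for some neighbors $i$ and $j$. A move of the second kind is a {\em slide}. The {\em classes\/} of a set of states are its connected components under moves within that set. The {\em core\/} $\calA^x$ of a set $\calA\subseteq\Omega$ consists of the states that have positive mass in some probability distribution on $\calA$ with mean $x$. It may be empty. If it is not, averaging shows that it is the support of one such distribution. Define
\[
\Omega_0=\Omega,\qquad \Omega_{j+1}=\bigcup\,\{\calA^x:\calA\mbox{ is a class of }\Omega_j\},
\]
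and let the {\em depth\/} of $(G,x)$ be
\[
d=\sup\{j:\Omega_j\neq\emptyset\}.
\]
Since $\Omega$ is a single class and $x\in\conv(\Omega)$, we have $1\leq d\leq\infty$.

\begin{lemma}
\label{cores}
{\rm (i)} For every $\calA\subseteq\Omega$ there is a vector $\xi$ such that $\xi\cdot(u-x)=0$ for $u\in\calA^x$ and $\xi\cdot(u-x)\geq1$ for $u\in\calA\setminus\calA^x$.

{\rm (ii)} If $u,u'\in\Omega_j$ and $u-e_i=u'-e_{i'}$ for some nodes $i$ and $i'$, then $u$ and $u'$ belong to the same class of $\Omega_j$.
\end{lemma}

\textbf{Proof}
If $x\notin\conv(\calA)$, then (i) follows by separation. Otherwise $\calA^x$ consists of the points of $\calA$ in the smallest face of $\conv(\calA)$ that contains $x$. Every face of a polytope is the set of minimizers of a linear function, which gives~(i).

Statement~(ii) is clear if $i$ and $i'$ are equal or adjacent. Otherwise $u^-=u-e_i$ and $u^+=u+e_{i'}$ are states, each one move away from both $u$ and $u'$. It suffices to show that $u,u'\in\Omega_j$ implies $u^\pm\in\Omega_j$. This is trivial for $j=0$. If it holds for $j$ and $u,u'\in\Omega_{j+1}$, then all four states lie in one class $\calA$ of $\Omega_j$, and $u,u'\in\calA^x$. As $u^++u^-=u+u'$, statement~(i) shows that $u^\pm\in\calA^x$.
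\qed

\medskip
The next lemma shows that auxiliary nodes can impose any distribution on $\Omega$, whether or not it has product form, while leaving every move available at its natural rate.

\begin{lemma}
\label{realize}
The graph $G$ has an enlargement with the following property. Let $p$ be a probability distribution with support $\Omega$, and let $\zeta>0$. Then there are rates, with $g_v\equiv1$, such that $\sum_u|\pr{\bar U=u}-p(u)|\leq\zeta$, and such that for every $\varphi$ with $\calE(\varphi)\leq1$ there is a function $\bar\varphi$ on $\Omega$ with
\begin{gather}
\expect{|\varphi(U)-\bar\varphi(\bar U)|}\leq C,\label{close}\\
|\bar\varphi(u)-\bar\varphi(u')|\leq\frac{C}{\sqrt{\min\{p(u),p(u')\}}}\quad\mbox{if $u$ and $u'$ differ by a move.}\label{movebound}
\end{gather}
The constant $C$ depends only on $G$.
\end{lemma}

\textbf{Proof}
We first turn all moves into slides. For $t=1,\dots,N$, add a clique $q_{t,0},\dots,q_{t,N}$, and join $q_{t,i}$ to node $i$ for $i\geq1$. Call the resulting graph $H$, and let $n$ be its number of nodes. For $u\in\Omega$, the set
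\[
y(u)=u\cup\{q_{t,0}:t>|u|\}
\]
is a state of $H$ with exactly $N$ nodes. For each move $\{u,u'\}$ we fix a route of at most two slides between $y(u)$ and $y(u')$. A slide is imitated by itself. If $u'=u-e_i$ and $|u|=t$, we replace $i$ by $q_{t,i}$ and then $q_{t,i}$ by $q_{t,0}$.

Next we add one clique of {\em control nodes}. For each $u\in\Omega$ it has a node $s_u$, adjacent to all nodes of $H$ outside $y(u)$. For each slide $\{y,y'\}$ of each route it has a node adjacent to all nodes of $H$ outside $y\cup y'$. This completes the enlargement. Call a state {\em principal\/} if it consists of a control node and $N$ nodes of $H$. The node $s_u$ belongs to one principal state, $\hat u=\{s_u\}\cup y(u)$. The control node $s$ of a slide $\{y,y'\}$ belongs to two, namely $\{s\}\cup y$ and $\{s\}\cup y'$. Every state with a control node is contained in a principal state.

Give each control node $s$ on the route of a move $\{u,u'\}$ the value $\gamma_s=\kappa\min\{p(u),p(u')\}$. Its principal states restrict on $V$ to $u$ or $u'$. The value of a principal state is that of its control node. If $\kappa>0$ is small enough in terms of $G$, we can choose $\gamma_{s_u}\in[p(u)/2,p(u)]$ such that the principal states restricting to $u$ have total value $p(u)$. Let $\nu_v=R$ for the nodes of $H$ and $\nu_s=\gamma_sR^{2n}$ for the control nodes, and let $R\to\infty$ with $p$ fixed. Then $Z\sim R^{2n+N}$, the probability of a principal state tends to its value, and all other probabilities tend to zero. So the law of $\bar U$ tends to $p$.

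Put $\bar\varphi(u)=\varphi(\hat u)$. For a move $\{u,u'\}$ we can pass from $\hat u$ to $\hat u'$ by alternately exchanging the control node and performing a slide of the route. Each of these operations is a de-activation followed by an activation, both with a principal upper state. The path has at most ten transitions and visits every principal state of the control nodes of the route. For large $R$, its upper states have probability at least $c\min\{p(u),p(u')\}$. By~\eqref{edge}, $\varphi$ varies along the path by at most the right-hand side of~\eqref{movebound}. This proves~\eqref{movebound}. It also shows that the principal states contribute at most $C$ to~\eqref{close}, because those of the route have probability at most $2\gamma_s$ and the states $\hat u$ contribute nothing.

It remains to show that the contribution of any other state $y$ tends to zero as $R\to\infty$, uniformly in $\varphi$. Here the implied constants may depend on $p$. By the above, $\varphi$ varies by $O(1)$ over the principal states. If $y$ has a control node, activations lead from $y$ to a principal state through upper states of probability at least $\pi(y)$. Its contribution is then $O(\sqrt{\pi(y)})$. If $y$ has no control node, then $\pi(y)=O(R^{-n-N})$. Every state has probability at least $1/Z$, so $\varphi$ varies by $O(R^{n+N/2})$ over $\Omega'$, and the contribution is $O(R^{-N/2})$.
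\qed

\medskip
We can now prove the main result.

\begin{theorem}
\label{main}
Let $G$ be any graph, let $x$ satisfy Assumption~\ref{critical}, and let $d$ be the depth of $(G,x)$. Then, with $2^{-\infty}=0$,
\[
D_\infty(\rho)\asymp\Big(\frac1{1-\rho}\Big)^{1/(1-2^{-d})}\qquad\mbox{as }\rho\uparrow1.
\]
This order is attained by a single enlargement that depends only on $G$, with all de-activation rates equal to one.
\end{theorem}

\textbf{Proof}
{\em Lower bound.}
Consider a stable system on any enlargement, and take $T$ and $\chi$ from Proposition~\ref{balance}. For $d=\infty$ the claim is that $T\geq c$, so let $d<\infty$. Define a measure on $\Omega$ by $\pi_\chi(u)=\expect{\chi\ind_{\{\bar U=u\}}}$, and let $\eta_j=\pi_\chi(\Omega\setminus\Omega_j)$. Then $\eta_0=0$ and $\eta_{d+1}\geq\frac12$.

Let $\calA$ be a class of $\Omega_j$. Let $\calA^-$ consist of $\calA$ and all states obtained from a state of $\calA$ by removing one node. Then $\calA^-\cap\Omega_j=\calA$. If $u\in\Omega_j$ and $u_i=1$, Lemma~\ref{cores}(ii) shows that $u$ and $u-e_i$ are both in $\calA^-$ or both outside it. Let $S$ be the set of states of the enlargement whose restriction to $V$ lies in $\calA^-$. A transition into or out of $S$ must be made by an original node, and its upper state cannot restrict to a state of $\Omega_j$. Hence $Q_\chi(S)\leq N\eta_j$. With $\xi$ from Lemma~\ref{cores}(i), Proposition~\ref{balance} gives
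\[
\pi_\chi(\calA\setminus\calA^x)\leq\sum_{u\in\calA}\pi_\chi(u)\,\xi\cdot(u-x)\leq C\big(\sqrt{T\eta_j}+\eps+\eta_j\big),
\]
where the term $\eta_j$ accounts for $\calA^-\setminus\calA$. Sum over the classes and use $\eta_j\leq1$ and $T\geq c$ to obtain
\[
\eta_{j+1}\leq C\big(\sqrt{T\eta_j}+\eps\big).
\]
As $\eps/T$ is bounded, induction gives $\eta_{j+1}\leq CT(\eps/T)^{2^{-j}}$ for $0\leq j\leq d$. The case $j=d$ yields $T\geq c\eps^{-1/(2^d-1)}$. Since $D=T/\eps$, this is the lower bound.

{\em Upper bound.}
First let $d<\infty$. Pick a state of $\Omega_d$, and let $\calA_j$ be its class in $\Omega_j$. Then $\calA_0=\Omega$ and $\calA_j\subseteq\calA_{j-1}^x$ for $1\leq j\leq d$. Let $\mu_0$ be the uniform distribution on $\Omega$, and for $1\leq j\leq d$ let $\mu_j$ have mean $x$ and support $\calA_{j-1}^x$. Put
\[
\tau=(4/\eps)^{1/(2^d-1)},\qquad\alpha_j=\tau^{1-2^{d-j}},\qquad
p=\frac{\sum_{j=0}^d\alpha_j\mu_j}{\sum_{j=0}^d\alpha_j}.
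\]
Then $\alpha_0=\eps/4$, $\alpha_d=1$ and $\alpha_j^2=\tau\alpha_{j-1}$. The mean of $p$ is at least $(1-\eps/4)x$. Apply Lemma~\ref{realize} with $\zeta=\eps\min_ix_i/4$. Then $\delta_i\geq\eps x_i/2$, and $|\theta_i-x_i|\leq C\eps$ by~\eqref{slack}.

Let $\calE(\varphi)\leq1$. The set $\calA_j$ is connected by moves, and $p\geq c\alpha_j$ on it. By~\eqref{movebound}, $\bar\varphi$ varies by at most $C/\sqrt{\alpha_j}$ on $\calA_j$. In particular, after subtracting a constant from $\varphi$ and $\bar\varphi$, we have $|\bar\varphi|\leq C/\sqrt\eps$ on $\Omega$. By~\eqref{close},
\[
\Cov(b_i,\varphi)=\expect{(b_i-\delta_i)\varphi}\leq C+2\delta_i\max|\bar\varphi|\leq C.
\]
Similarly $\Cov(U_i,\varphi)\leq C+\expect{(U_i-\theta_i)\bar\varphi(\bar U)}$. In the last term we replace $\theta_i$ by $x_i$, replace the law of $\bar U$ by $p$, and drop the part $\mu_0$. Each of these steps costs at most $C\eps\max|\bar\varphi|\leq C$. For $j\geq1$ the distribution $\mu_j$ has mean $x$ and is concentrated on $\calA_{j-1}$, so
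\[
\Cov(U_i,\varphi)\leq C+\sum_{j=1}^d\alpha_j\Big|\sum_u\mu_j(u)(u_i-x_i)\bar\varphi(u)\Big|
\leq C+C\sum_{j=1}^d\frac{\alpha_j}{\sqrt{\alpha_{j-1}}}\leq C\sqrt\tau.
\]
Thus $\|b_i\|_*\leq C$ and $\|U_i\|_*\leq C\sqrt\tau$. Proposition~\ref{upper} gives $D\leq C\tau/\eps$, as required.

If $d=\infty$, the decreasing sets $\Omega_j$ are eventually constant and non-empty. Any class $\calA$ of the final set equals its own core. Let $\mu_1$ have mean $x$ and support $\calA$, and take $p$ proportional to $(\eps/4)\mu_0+\mu_1$. Now $\bar\varphi$ varies by at most $C$ on the support of $\mu_1$. The same estimates give $\|b_i\|_*\leq C$ and $\|U_i\|_*\leq C$, and hence $D\leq C/\eps$.
\qed

\medskip
The exponent $4/3$ for $d=2$ has a simple interpretation. The dominant states can be connected by a bridge of states that waste no capacity but favor certain nodes. If the bridge has probability $\alpha$, the dominant states alternate on the time scale $1/\alpha$. The bias has to be offset by other states, also with probability of order $\alpha$. These can be reached only through wasteful states, and so at a rate of order $\eps$. Their visits last for a time $\alpha/\eps$ and add $\alpha^2/\eps$ to the variance of the service per unit of time. The sum $1/\alpha+\alpha^2/\eps$ is smallest when $\alpha\asymp\eps^{1/3}$, and division by the spare capacity $\eps$ gives $\eps^{-4/3}$.

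\begin{example}
Consider a partite graph with components $V_1,\dots,V_K$, $K\geq2$, not all of them single nodes, and with $x$ and $w$ as in Section~\ref{partite}. Suppose, as in~\cite[Assumption~7.1]{BBL13}, that $w\cdot u<1$ for every state other than the components themselves. This covers even rings, grids and tori. Then $\Omega_1=\{V_1,\dots,V_K\}$ has more than one class, and each class leaves some component unserved. So $d=1$ and the exponent is two, whatever the size of the graph. On an odd ring with uniform profile, $\Omega_1$ consists of the maximum independent sets, which are connected by slides. There $d=\infty$ and the exponent is one.
\end{example}

\section{Graphs of arbitrary depth}
\label{depth}

We finally show that all the exponents in Theorem~\ref{main} occur. We carry out the elimination first on a set of lattice points, and then encode that set in a graph. The encoding uses the clause cliques of the textbook reduction from satisfiability to the independent set problem.

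\begin{theorem}
\label{alldepths}
For every integer $d\geq1$ there are a graph $G$ and a profile $x$ satisfying Assumption~\ref{critical} such that $(G,x)$ has depth $d$.
\end{theorem}

\textbf{Proof}
{\em Lattice sets.}
For $0\leq t\leq d$, let $\Lambda_t$ be the set of non-zero vectors $z\in\{-2,-1,0,1\}^d$ whose last non-zero coordinate has index at most $t$ and equals $-2$ or $1$. Thus $\Lambda_0=\emptyset$. For $t\geq1$, the set $\Lambda_t$ consists of a box with $z_t=-2$, a box with $z_t=1$, and the set $\Lambda_{t-1}$, on which $z_t=0$. Under unit steps it has two connected components, namely the first box and the rest. As it contains $e_j$ and $-2e_j$ for all $j\leq t$, it is the support of a distribution with mean zero.

{\em The graph.}
Let $H$ consist of $d$ disjoint paths with $40$ nodes each, and divide each path into a left and a right half. A {\em configuration\/} is a state of $H$ with five nodes on each path, at least one of them in each half. Its {\em label\/} is the vector $z\in\{-2,-1,0,1\}^d$ for which $z_j+3$ is the number of its nodes in the left half of path $j$. We use three properties.
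\begin{itemize}
\item[(a)] Configurations with the same label are connected by slides that preserve the label.
\item[(b)] Two different labels are joined by a slide if and only if they differ by a unit step.
\item[(c)] For every label, any two nodes are both absent from some configuration with that label, and any edge within a half is used by a slide between two such configurations.
\end{itemize}
For~(a), push the active nodes to the outer ends of their halves. For~(b), move one of them from there across the middle. Property~(c) holds because a half has $20$ nodes, of which at most four are active.

Let $Y$ be the set of configurations with label in $\Lambda_d$. For every state $J$ of $H$ that is not contained in a member of $Y$, add a {\em guard clique\/} $\{(J,i):i\in J\}$, and join $(J,i)$ to $i$. This defines $G$. Let $X_t$ be the set of states of $G$ that meet every guard clique and restrict on $H$ to a configuration with label in $\Lambda_t$.

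{\em Classes.}
Every $y\in Y$ extends to a state of $X_d$, by choosing in each $J$ a node outside $y$. All such extensions are connected by slides within the guard cliques. If $y,y'\in Y$ differ by a slide, then any independent subset of $y\cup y'$ lies in $y$ or in $y'$. So each $J$ has a node outside $y\cup y'$, and the slide extends to a slide in $X_d$. Conversely, all states of $X_d$ have five nodes on each path and one in each guard clique. A move between two of them is therefore a slide within a path or within a guard clique. By~(a) and~(b), the set $X_t$ has exactly two classes for $t\geq1$, one with $z_t=-2$ and one with $z_t\geq0$.

{\em The profile.}
If a state of $G$ meets every guard clique, its restriction to $H$ is contained in a member of $Y$. Otherwise that restriction would itself be one of the sets $J$, and would block the whole guard clique of $J$. So if the nodes of $H$ get weight $1$ and the guard nodes get weight $40d$, the states of maximum weight are exactly those of $X_d$.

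Let $\mu$ be a distribution with support $X_1$ under which the label has mean zero, and let $x$ be the mean of $\mu$. By~(c), every node of $G$ occurs in a state of $X_1$, so $x$ has positive entries. Assumption~\ref{critical} holds with $w$ proportional to the above weights. Every distribution with mean $x$ is concentrated on $X_d$. It has mean label zero, because the label is an affine function of the state.

{\em Cores.}
We claim that for $1\leq t\leq d$ the set $X_t$ is the support of a distribution with mean $x$. Let $\mu'$ have support $X_t$ and mean label zero, and let $x'$ be its mean. The entries of $x-x'$ sum to zero on every half of a path and on every guard clique. So $x-x'$ is a linear combination of vectors $e_v-e_{v'}$, with $vv'$ an edge inside a half or inside a guard clique. By~(c) and the extension of slides, each of these vectors is the difference of two states of $X_1$. Hence there is a signed measure $\mu''$ on $X_1$ with total mass zero and first moment $x-x'$. For small $\gamma>0$, the measure $(1-\gamma)\mu+\gamma(\mu'+\mu'')$ is a probability distribution with support $X_t$ and mean $x$, which proves the claim.

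It follows that $\Omega_1=X_d$. For $1\leq t\leq d$, the class of $X_t$ with $z_t=-2$ has an empty core. The core of the other class lies in $X_{t-1}$, since $z_t\geq0$ on that class and $z_t$ must have mean zero. It equals $X_{t-1}$, by the claim if $t\geq2$ and trivially if $t=1$. Thus $\Omega_j=X_{d+1-j}$ for $1\leq j\leq d+1$. Since $X_1\neq\emptyset$ and $X_0=\emptyset$, the depth is $d$.
\qed

\section{Conclusions}
\label{concl}

The high delay exponents caused by bottlenecks in a fixed-rate network need not be inherited by the networks that contain it. For complete partite graphs we have found the exact trade-off between the exponent and the number of added interferers. For any graph in which all nodes become critically loaded, we have found the best exponent that holds in every enlargement. It never exceeds two, and it is determined by the depth of the traffic profile.

Several questions remain. The enlargement in Lemma~\ref{realize} has a node for every state of $G$, and we do not know whether polynomially many nodes suffice when $d\geq2$. The graphs of Section~\ref{depth} are large, and it would be interesting to find a small graph with exponent $4/3$. Our auxiliary nodes have freely chosen neighborhoods, and the rates are tuned to the traffic, so the effect of geometric restrictions and of adaptive tuning is open. Finally, if only some of the nodes are critically loaded, then~\eqref{slack} fails for the others, and further exponents may appear.

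\end{document}
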